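# How Much Positivity Is Needed to Estimate Model Performance under Covariate Shift?

Claude

*Autonomous unpublished manuscript*

## Abstract

The doubly robust estimator of Morrison et al. for the risk of a prediction model in a target population requires positivity for the whole covariate vector. We determine how far this can be weakened when the loss is bounded and its conditional mean, common to both populations, depends on an unknown set of $s$ of the $d$ covariates. Positivity for every set of $2s$ covariates identifies the risk; positivity for every set of $2s-1$ does not. If the weights for every set of $m\ge 2s$ covariates are bounded by $B\ge2$, the minimax mean squared error from $n_1$ source observations is of order
$$\frac{B}{n_1}\Big(1+\frac{s^2\log d}{m}\Big),$$
provided $s\le d^{1/3}$ and $n_1\ge B(s\log d)^2$. The rate is attained under arbitrary dependence among the covariates, given either the covariate distributions or a correct conditional loss model of moderate size together with a large enough target sample. In this regime, bounded weights on sets of about $s^2\log d$ covariates guarantee the root-$n_1$ rate, and no smaller order does. We also give matching bounds for smaller samples.

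## 1 Introduction

A prediction model is often assessed with outcome data from one population and then used in another. Morrison et al. [1] showed how to estimate its risk (expected loss) in the target population when only covariates are observed there. Their doubly robust estimator combines a model for the conditional loss with inverse odds weights, and rests on positivity for the entire covariate vector. This condition becomes more demanding with each added covariate [2]. Suppose that $10^5$ independent binary markers have frequency $0.5$ in the source population and $0.525$ in the target population. The normalized weights for any 100 markers have second moment below $1.3$. For all markers together, the second moment is about $e^{250}$.

Adjustment is needed only for the prediction error modifiers, the covariates on which the conditional loss depends [1, 3]. If they were known, positivity for them alone would suffice. Usually they are unknown, and mistakes in selecting them bias the estimate. We therefore ask how many covariates at a time must satisfy positivity when the modifiers are few but unknown.

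Earlier work does not settle this question. Optimality theory for doubly robust estimators [4, 5] and recent extensions of target risk estimation [6] assume overlap for the full covariate vector. Balancing estimators [7, 8] need no model for the weights, but their root-$n$ guarantees use overlap, or a comparable condition, involving all covariates at once. Methods for unions of convex models [9] compare candidates in pairs and lose a factor logarithmic in the number of candidates. Such logarithmic losses can be unavoidable in sparse linear models [10, 11]. We know of no result that says how much overlap removes this loss when the conditional loss is nonparametric and the covariates are dependent.

Here we give an identification result, two estimators, and lower bounds that match them under the conditions stated below. The estimators first adjust for an *anchor*, chosen without outcomes, after which adjusting for any $2s$ further covariates changes the weights very little. We borrow the increment argument behind the anchor from dense model theorems [12, 13], the min–max combination of pairwise estimators from [9], the analysis of balancing weights from [7, 8], and the use of sparse mixtures in lower bounds from [10, 11]. Proofs are in the Appendix.

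## 2 Identification of the risk under partial positivity

### 2.1 Setup and target of inference

Let $X$ be a vector of $d$ covariates, $Y$ an outcome, and $g(X^*)$ a fixed prediction model that uses a subvector $X^*$. Write $Z=L(Y,g(X^*))$ for the loss and assume $0\le Z\le1$. With $D=1$ denoting the source population and $D=0$ the target population, the parameter of interest is
$$\psi=\mathrm E[Z\mid D=0].$$

We observe independent random samples of $n_1$ pairs $(X,Y)$ from the source distribution $P$ and $n_0$ covariate vectors from the target distribution $Q$. We write $Pf$ and $Qf$ for expectations, $\mathbb Pf$ and $\mathbb Qf$ for sample means, and $\|f\|_n^2=\mathbb Pf^2$. The covariates may take values in arbitrary spaces and be arbitrarily dependent. In particular, the prediction $g(X^*)$ may itself be listed as a covariate.

Throughout, $2\le 2s\le d$, the symbols $S,S'$ range over subsets of $\{1,\dots,d\}$ of size $s$, and
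$$\ell=s\log d.$$
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants, and $C$ denotes such a constant.

### 2.2 Identification analysis

**Identifiability conditions:** Let $P_T$ and $Q_T$ be the distributions of the subvector $X_T$ in the two populations.

- **A1. Exchangeability with few modifiers.** There are a set $S^*$ of size $s$ and a $[0,1]$-valued function $h$, depending only on $x_{S^*}$, such that the conditional mean of $Z$ given $X$ is $h(X)$ in both populations. The number $s$ is known and $S^*$ is not.
- **A2($m$). Positivity of order $m$.** The density ratio $w_T=dQ_T/dP_T$ exists whenever $|T|\le m$.

The weight $w_T$ is proportional to the inverse odds of participation given $X_T$, and A2($d$) is the positivity condition of [1]. The restriction to $s$ modifiers is an added assumption. We measure the strength of positivity by
$$B_m=\max_{|T|\le m}Pw_T^2,\qquad W_m=\max_{|T|\le m}\operatorname{ess\,sup}w_T,$$
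so that $1\le B_m\le W_m$. Both are infinite if A2($m$) fails.

**Identification:** Not knowing the modifiers doubles the order of positivity that is required.

**Theorem 1.** *Under A1 and A2($2s$),*
$$\psi=\min_S\max_{S'}P[w_{S\cup S'}Z].\tag{1}$$
*In contrast, there are two distributions satisfying A1 with $W_{2s-1}\le2$ that generate the same observed data distribution, one with $\psi=0$ and the other with $\psi=1$.*

## 3 Estimation of the risk with unknown modifiers

### 3.1 An anchor set of covariates

The sample analog of (1) takes a maximum over as many as $e^{\ell}$ noisy estimates, which can multiply the mean squared error by $\ell$. The next lemma lets these estimates share most of their noise.

**Lemma 1.** *Let $2s\le m\le d$ and assume A2($m$). Let $\Phi\ge0$ satisfy $P\Phi(w_T)\le G<\infty$ for all $|T|\le m$. Then there is a set $U$ with $|U|\le m-2s$ such that*
$$P\Phi(w_{U\cup T})-P\Phi(w_U)\le 4sG/m\qquad\text{for all }|T|\le2s.$$

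We call $U$ an anchor set. Because $w_U$ is the conditional mean of $w_{U\cup T}$ given $X_U$ under $P$, the choice $\Phi(u)=u^2$ gives
$$P(w_{U\cup T}-w_U)^2\le 4sB_m/m\qquad\text{for all }|T|\le2s.\tag{2}$$
The anchor need not contain any modifier. Its purpose is to leave the maximum in (1) acting only on the small differences in (2).

### 3.2 Weighting estimator

Suppose that the covariate distributions are known and $B_m\le B$. Put
$$\tau=\max\{1,n_1/\ell\},\qquad \Phi(u)=u\log(1+u/\tau),\qquad \eta=\frac{4s}{m}\log(1+B/\tau).$$
By Jensen's inequality, $P\Phi(w_T)=Q\log(1+w_T/\tau)\le\log(1+B/\tau)$ for $|T|\le m$. Let $U$ be the resulting anchor set, and define
$$\Delta_T=w_{U\cup T}-w_U,\qquad M_T=\max\{w_U,w_{U\cup T}\}.$$
If $n_1>\ell$, set $\Delta_T^\circ=\Delta_T\,I(M_T\le\tau,\ |\Delta_T|\le\tau\sqrt\eta)$. Otherwise set $\Delta_T^\circ=0$. The estimator is
$$\widehat\psi_W=\min_S\max_{S'}\mathbb P\big[(w_U+\Delta^\circ_{S\cup S'})Z\big],$$
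truncated to $[0,1]$. It uses no model for $h$.

**Theorem 2.** *Suppose that A1 holds, the covariate distributions are known, and $B_m\le B$ for some $2s\le m\le d$. Then $\mathrm E(\widehat\psi_W-\psi)^2\lesssim R_1$, where*
$$R_1=\min\Big\{1,\ \frac B{n_1}+\frac sm\log\Big(1+B\min\Big\{1,\frac{\ell}{n_1}\Big\}\Big)\Big\}\le\frac B{n_1}\Big(1+\frac{s^2\log d}{m}\Big).$$

For fixed $B$, this estimator is consistent whenever $n_1\to\infty$ and $m/s\to\infty$, however large $d$ is.

### 3.3 Augmented estimator

When the covariate distributions are unknown, we use a model for the conditional loss.

- **B1.** For each $S$ we are given a nonempty class $\mathcal H_S$ of at most $e^p$ functions of $x_S$ with values in $[0,1]$. Some $h^\circ\in\mathcal H_{S^*}$ satisfies $\sup|h-h^\circ|\le1/n_1$.

If each covariate has at most $k$ levels, B1 holds automatically for the saturated model rounded to a grid, with $p=k^s\log(n_1+1)$. For continuous covariates, $\mathcal H_S$ can be a finite net of a parametric or smooth class.

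Let $\kappa=1+p+\ell$ and $\epsilon=\sqrt{\kappa/n_1}$. For a pair $t=(S,S')$, let $\widehat h_t$ be a least squares fit of $Z$ over $\mathcal H_S\cup\mathcal H_{S'}$. Let $\mathcal F_t$ be the set of differences of two members of this union. The imbalance of source weights $\gamma\in\mathbb R^{n_1}$ is
$$I_t(\gamma)=\max_{f\in\mathcal F_t}\frac{|\mathbb Qf-\mathbb P[\gamma f]|}{\|f\|_n+\epsilon}.$$

Fix $1\le\lambda\le n_1$. Choose anchor weights $\widehat\gamma$ and pair weights $\widehat\gamma_t$ to minimize the convex function
$$J=\|\gamma\|_n^2+\lambda\Big\{\ell\max_t\|\gamma_t-\gamma\|_n^2+\kappa\max_tI_t(\gamma_t)^2\Big\},$$
and let $\widehat J$ be the minimum. This step uses no outcomes. Finally, define
$$\widehat\psi_t=\mathbb Q\widehat h_t+\mathbb P\big[\widehat\gamma_t(Z-\widehat h_t)\big],\qquad \widehat\psi_A=\min_S\max_{S'}\widehat\psi_{(S,S')}.$$
Each $\widehat\psi_t$ has the form of the doubly robust estimator in [1]. The construction requires no participation model and no knowledge of $m$ or $B_m$.

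### 3.4 Properties of the augmented estimator

**Theorem 3.** *Suppose that A1 and B1 hold.*

1. *Without any positivity condition,*
$$\mathrm E[(\widehat\psi_A-\mathbb Qh)^2\mid\text{all covariates}]\lesssim(1+\widehat J)/n_1.$$
2. *For any $2s\le m\le d$ with $W_m<\infty$, put*
$$\Gamma_m=\frac{B_m\,s^2\log d}{m\,n_1}+\Big(\frac{W_m\kappa}{n_1}+\frac\kappa{n_0}\Big)^2.$$
*Then*
$$\widehat\psi_A-\psi=(\mathbb Q-Q)h+\mathbb P[\widehat\gamma(Z-h)]+Re,$$
*where $\mathrm E\|\widehat\gamma\|_n^2\le B_m+C\lambda n_1\Gamma_m$ and $\mathrm E[Re^2]\lesssim B_m/(\lambda n_1)+\Gamma_m$. In particular, for $\lambda=1$,*
$$\mathrm E(\widehat\psi_A-\psi)^2\lesssim 1/n_0+B_m/n_1+\Gamma_m.$$

By Part 1 and Chebyshev's inequality, the interval
$$\widehat\psi_A\pm C\alpha^{-1/2}\{1/n_0+(1+\widehat J)/n_1\}^{1/2}$$
has coverage at least $1-\alpha$ whether or not positivity holds. Weak positivity shows up as a large $\widehat J$.

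For a large-sample interpretation, suppose that $W_m$ is bounded, $n_0\asymp n_1$, $\kappa=o(\sqrt{n_1})$, and $m/(s^2\log d)\to\infty$. If $\lambda\to\infty$ slowly enough, then $Re=o_P(n_1^{-1/2})$, and the leading terms have variance at most $1/(4n_0)+(B_m+o(1))/(4n_1)$. This is the usual worst-case variance bound for the doubly robust estimator, with $B_m$ in place of $B_d$.

## 4 Lower bounds for estimating the risk

Define
$$R_2=\min\Big\{1,\ \frac B{n_1}+\frac{B\ell}{n_1}\Big(\frac sm+\frac{B\ell}{n_1}\Big)\Big\}.$$
In the next theorem each covariate has at most three levels, the outcome is binary, and the loss is the Brier loss of $g\equiv0$. "Worst-case error" means the maximum mean squared error over conditional losses satisfying A1. All parts hold for every $n_0$.

**Theorem 4.** *Let $s\le d^{1/3}$, $2s\le m\le d$, and $B\ge2$.*

1. *There are covariate distributions with $B_m\le B$ for which every estimator, even one that knows these distributions, has worst-case error $\gtrsim R_1$.*
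2. *Maximizing also over covariate distributions with $W_m\le B$, every estimator has worst-case error $\gtrsim R_2$. If $n_1\ge B\ell^2$, this holds even when the covariate distributions are known.*
3. *Let $\beta_{2s},\dots,\beta_d\in[2,\infty]$, and put*
$$V=\min_{2s\le j\le d}\beta_j\Big(1+\frac{s^2\log d}{j}\Big).$$
*If $n_1\ge V\ell^2$, there are covariate distributions with $B_j\le\beta_j$ for all $j\ge2s$ for which every estimator, even one that knows them, has worst-case error $\gtrsim V/n_1$.*
4. *There are covariate distributions with $B_m\le2$ for which every estimator $c_0+\sum_ic_iZ_i$ whose coefficients depend only on covariates has worst-case error $\gtrsim\min\{s/m,\ d/(mn_1)\}$.*

**Known covariate distributions:** Part 1 matches Theorem 2 at every sample size. Part 3 matches Theorem 2 applied at the best order. Thus, for $n_1\ge V\ell^2$, combining bounds on $B_j$ at several orders $j\ge2s$ gives no better worst-case rate than using the best single order.

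**Unknown covariate distributions:** Suppose that $W_m\le B$, $n_0\ge n_1/B$, and $p\lesssim\ell+\sqrt{n_1/B}$. By Theorem 3 with $\lambda=1$, the estimator $\widehat\psi_A$ truncated to $[0,1]$ has mean squared error $\lesssim R_2$. Hence $R_2$ is the minimax rate for three-level covariates whenever $n_0\ge n_1/B$ and $3^s\log(n_1+1)\lesssim\ell+\sqrt{n_1/B}$.

The last term of $R_2$ has the product form of a doubly robust remainder. Restricting positivity to order $m$ acts like an additional squared error of $s/m$ in the participation model. When $n_1\ge B\ell^2$, we have $R_2\asymp(B/n_1)(1+s^2\log d/m)$, the rate in the abstract.

**Weighting alone:** Part 4 covers the weighting estimator in [1] with any fitted, trimmed or balancing weights that ignore the outcomes. If $m/s$ is bounded and $d\ge sn_1$, no such estimator is uniformly consistent. In the same example $\widehat\psi_W$ is uniformly consistent as soon as $s\log d=o(n_1)$.

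## 5 Discussion

With $s$ unknown prediction error modifiers, two orders of positivity matter. Order $2s$ identifies the target risk. In the regime of the abstract, order $s^2\log d$ restores the worst-case rate available when the modifiers are known. Between these orders the mean squared error is inflated by a factor of order $s^2\log d/m$, and no estimator avoids this in the worst case.

These gains depend on A1, which is an extrapolation wherever full positivity fails. Our estimators need either the covariate distributions or condition B1, and we do not claim model double robustness for either one. Both enumerate pairs of candidate sets, so they are practical only for small $s$. The exact rates for $s>d^{1/3}$, and for unknown covariate distributions with $n_0\ll n_1/B$, are not determined here.

## References

1. Morrison S, Gatsonis C, Dahabreh IJ, Li B, Steingrimsson JA. Robust estimation of loss-based measures of model performance under covariate shift. arXiv:2210.01980, 2022.
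2. D'Amour A, Ding P, Feller A, Lei L, Sekhon J. Overlap in observational studies with high-dimensional covariates. *Journal of Econometrics*, 2021.
3. Steingrimsson JA, Gatsonis C, Li B, Dahabreh IJ. Transporting a prediction model for use in a new target population. *American Journal of Epidemiology*, 2023.
4. Zeng Z, Kennedy EH, Bodnar LM, Naimi AI. Efficient generalization and transportation. arXiv:2302.00092, 2023.
5. Jin J, Syrgkanis V. Structure-agnostic optimality of doubly robust learning for treatment effect estimation. Preprint, 2024.
6. Ulichney A, Coston A. Beyond the training distribution: evaluating predictions under distribution shift and selection bias. arXiv:2606.14506, 2026.
7. Athey S, Imbens GW, Wager S. Approximate residual balancing: debiased inference of average treatment effects in high dimensions. *Journal of the Royal Statistical Society B*, 2018.
8. Hirshberg DA, Wager S. Augmented minimax linear estimation. *Annals of Statistics*, 2021.
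9. Juditsky A, Nemirovski A. Near-optimal recovery of linear and $N$-convex functions on unions of convex sets. *Information and Inference*, 2020.
10. Collier O, Comminges L, Tsybakov AB. Minimax estimation of linear and quadratic functionals on sparsity classes. *Annals of Statistics*, 2017.
11. Cai TT, Guo Z. Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Annals of Statistics*, 2017.
12. Green B, Tao T. The primes contain arbitrarily long arithmetic progressions. *Annals of Mathematics*, 2008.
13. Reingold O, Trevisan L, Tulsiani M, Vadhan S. Dense subsets of pseudorandom sets. *FOCS*, 2008.

## Appendix A: Proofs of the identification and estimation results

Call a pair $(S,S')$ *valid* if $S=S^*$ or $S'=S^*$. We use three facts.

**(F1)** If $|a_{SS'}-\theta|\le e$ for every valid pair, then $|\min_S\max_{S'}a_{SS'}-\theta|\le e$. Take $S=S^*$ for the upper bound and $S'=S^*$ for the lower bound.

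**(F2)** Given $N$ bounded functions, put $x=u+\log(2N)$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-u}$ all of them satisfy
$$|(\mathbb P-P)f|\lesssim\sqrt{Pf^2\,x/n_1}+\|f\|_\infty\,x/n_1.$$
The same holds for the target sample. Integrating over $u$ gives the corresponding first and second moment bounds for the maximum.

**(F3)** Let $\xi=Z-h(X)$. For $N$ nonzero vectors $c\in\mathbb R^{n_1}$ determined by the covariates, Hoeffding's inequality gives
$$\mathrm E\Big[\max_c\,(\mathbb P[c\xi])^2/\|c\|_n^2\ \Big|\ \text{covariates}\Big]\lesssim\log(2N)/n_1.$$

### A.1 Proof of Theorem 1

If $T\supseteq S^*$ and $w_T$ exists, then
$$P[w_TZ]=P[w_Th]=Qh=\psi.\tag{3}$$
Equation (1) follows from (F1).

For the example, let $X\in\{-1,1\}^d$, $\chi_1=\prod_{j\le s}X_j$, and $\chi_2=\prod_{s<j\le2s}X_j$. Relative to the uniform distribution, give the source covariates density $1+\chi_1\chi_2$ and the target covariates density $(1+\chi_1)(1-\chi_2)$. Marginalizing to a set $T$ with $|T|<2s$ removes $\chi_1\chi_2$ and at least one of $\chi_1,\chi_2$. Thus $P_T$ is uniform and $w_T\le2$.

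The losses $Z=(1+\chi_1)/2$ and $Z=(1+\chi_2)/2$ agree almost surely in the source population. Their target means are $1$ and $0$. ∎

### A.2 Proof of Lemma 1

Let $r=\lfloor m/(2s)\rfloor\ge m/(4s)$ and start with $U=\emptyset$. Whenever some $T$ with $|T|\le2s$ raises $P\Phi(w_U)$ by more than $G/r$, replace $U$ by $U\cup T$. After $r$ replacements we would have $|U|\le m$ and $P\Phi(w_U)>G$. So the process stops after at most $r-1$ replacements, with $|U|\le m-2s$. ∎

### A.3 Proof of Theorem 2

We have $\Phi''(u)\ge1/(\tau+u)$, and $P[\Phi'(w_U)\Delta_T]=0$ by conditioning on $X_U$. Taylor's theorem and Lemma 1 therefore give
$$P\Big[\frac{\Delta_T^2}{\tau+M_T}\Big]\le2\eta\qquad(|T|\le2s).\tag{4}$$
Also $PM_T\le2$. For a valid pair with $T=S\cup S'$, equation (3) gives
$$\mathbb P[(w_U+\Delta^\circ_T)Z]-\psi=(\mathbb P-P)[w_UZ]+(\mathbb P-P)[\Delta_T^\circ Z]-P[(\Delta_T-\Delta_T^\circ)Z].$$
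The first term is the same for all pairs and has variance at most $B/n_1$.

If $n_1\le\ell$, the second term is zero and $\tau=1$. By (4) and the Cauchy–Schwarz inequality, the third is at most $P|\Delta_T|\le\sqrt{6\eta}$ in absolute value.

If $n_1>\ell$, then (4) gives $P[\Delta_T^2I(M_T\le\tau)]\le4\tau\eta$, and
$$P[|\Delta_T|I(M_T>\tau)]\le\sqrt{2\eta\,P[2M_T]}\le\sqrt{8\eta},$$
$$P[|\Delta_T|I(M_T\le\tau,\ |\Delta_T|>\tau\sqrt\eta)]\le4\sqrt\eta.$$
So the third term is at most $7\sqrt\eta$ in absolute value. There are at most $e^{2\ell}$ sets $T$, and (F2) yields
$$\mathrm E\max_T\{(\mathbb P-P)[\Delta^\circ_TZ]\}^2\lesssim\tau\eta\,\ell/n_1+\tau^2\eta\,\ell^2/n_1^2=2\eta.$$

In both cases (F1) bounds the mean squared error by $C(B/n_1+\eta)$. Truncation also bounds it by $1$. ∎

### A.4 Proof of Theorem 3

**The remainder.** For a valid pair $t$, put $f_t=\widehat h_t-h^\circ\in\mathcal F_t$. Then
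$$\widehat\psi_t-\mathbb Qh-\mathbb P[\widehat\gamma\xi]=\mathbb P[(\widehat\gamma_t-\widehat\gamma)\xi]+\{\mathbb Qf_t-\mathbb P[\widehat\gamma_tf_t]\}+\{\mathbb Q(h^\circ-h)+\mathbb P[\widehat\gamma_t(h-h^\circ)]\}.\tag{5}$$
Conditionally on the covariates, we bound the expected maximum over valid pairs of the square of each term.

For the first term, (F3) gives the bound $C(\ell/n_1)\max_t\|\widehat\gamma_t-\widehat\gamma\|_n^2$.

For the second, least squares gives $\|f_t\|_n^2\le2\mathbb P[(\xi+h-h^\circ)f_t]$. Hence
$$\|f_t\|_n\le 2\max_f|\mathbb P[\xi f]|/\|f\|_n+2/n_1,$$
where $f$ ranges over the at most $e^{p+\ell}$ differences between a candidate function and $h^\circ$, with $0/0=0$. By (F3), $\max_t\|f_t\|_n^2$ has conditional mean $\lesssim\epsilon^2$. The definition of $I_t$ then gives the bound $C(\kappa/n_1)\max_tI_t(\widehat\gamma_t)^2$.

The third term is at most $(1+\|\widehat\gamma_t\|_n)/n_1$ in absolute value, and $\|\widehat\gamma_t\|_n^2\lesssim\widehat J$.

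Applying (F1) to (5) gives
$$\mathrm E[Re^2\mid\text{covariates}]\lesssim\frac{\widehat J}{\lambda n_1}+\frac{1+\widehat J}{n_1^2}\lesssim\frac{1+\widehat J}{\lambda n_1}.\tag{6}$$
The variable $\mathbb P[\widehat\gamma\xi]$ has conditional mean zero and conditional variance at most $\|\widehat\gamma\|_n^2/(4n_1)$. This proves Part 1.

**The value of the program.** Let $U$ satisfy (2), and write $W=W_m$. We evaluate $J$ at $\gamma=w_U$ and $\gamma_t=w_{U\cup S\cup S'}$. First, $\mathrm E\|\gamma\|_n^2\le B_m$. Next, $(\gamma_t-\gamma)^2\le W^2$, so (2) and (F2) give
$$\mathrm E\max_t\|\gamma_t-\gamma\|_n^2\lesssim sB_m/m+W^2\ell/n_1.$$

Every $f\in\mathcal F_t$ depends only on $x_{S\cup S'}$ and has $|f|\le1$. Thus $Qf=P[\gamma_tf]$ and $Qf^2\le W\,Pf^2$. There are at most $4e^{2\kappa}$ choices of $(t,f)$. Put $\epsilon_0=\sqrt{\kappa/n_0}$ and $\sigma_f=(Pf^2)^{1/2}$. By (F2), for $u\ge1$, with probability at least $1-3e^{-u}$ all these choices satisfy
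$$\sigma_f\lesssim\|f\|_n+\sqrt u\,\epsilon,$$
$$|(\mathbb P-P)[\gamma_tf]|\lesssim W(\sigma_f\sqrt u\,\epsilon+u\epsilon^2),$$
$$|(\mathbb Q-Q)f|\lesssim\sigma_f\sqrt{Wu}\,\epsilon_0+u\epsilon_0^2.$$
The first line follows by applying (F2) to $f^2$ and solving the resulting quadratic inequality. On this event,
$$\max_tI_t(\gamma_t)\lesssim u(W\epsilon+\sqrt W\epsilon_0+\epsilon_0^2/\epsilon)\lesssim u(W\epsilon+\epsilon_0^2/\epsilon).$$
Integrating over $u$ gives $(\kappa/n_1)\,\mathrm E\max_tI_t(\gamma_t)^2\lesssim(W\epsilon^2+\epsilon_0^2)^2$.

Combining the three bounds, $\mathrm E\widehat J\le B_m+C\lambda n_1\Gamma_m$. Part 2 follows from (6), $\|\widehat\gamma\|_n^2\le\widehat J$, and $\operatorname{Var}(\mathbb Qh)\le1/(4n_0)$. ∎

## Appendix B: Proofs of the lower bounds

### B.1 A mixture bound

Here $Z=Y$. Consider a null distribution and a family of alternatives, all with the same $Q$. Suppose that every alternative shifts $\psi$ by the same amount $\delta$. Let $\Lambda$ be the likelihood ratio of the uniform mixture of alternatives to the null, and let $R$ be an estimator's maximum mean squared error. Then
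$$\mathrm E_0\Lambda^2\le4\quad\Longrightarrow\quad R\ge\delta^2/9.\tag{7}$$
Indeed, the estimator's mean under the mixture is within $\sqrt R$ of the alternative value. By the Cauchy–Schwarz inequality it is also within $2\sqrt R$ of the null value.

Let $X\in\{0,1,*\}^d$, and let $\nu$ be the distribution of $d$ independent Bernoulli($\pi$) variables. For $b\ge1$, give the source covariates the distribution
$$b^{-1}\nu+(1-b^{-1})\,\delta_{x^\circ},\tag{8}$$
where $x^\circ=(*,\dots,*)$ unless stated otherwise. Let $f$ be a symmetric function of $s$ arguments with $|f|\le1$, equal to zero if any argument is $*$. Write $f_S(x)=f(x_S)$, and suppose $f_S(x^\circ)=0$. Let $\bar f$ and $v$ be the mean and variance of $f_S$ under $\nu$. For exchangeable $Q$, put $q=Qf_S$.

**Lemma 2.** *If $s\le d^{1/3}$, the worst-case error under these known covariate distributions is*
$$\gtrsim q^2\min\Big\{1,\ \frac{b}{n_1(\bar f^2+v/\ell)}\Big\}.$$

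**Proof:** Take $h=1/2$ under the null and $h=(1+af_S)/2$ under alternative $S$, where
$$a^2=\min\Big\{1,\ \frac{b}{3n_1(\bar f^2+v/\ell)}\Big\}.$$
Then $\delta=aq/2$.

Let $j=|S\cap S'|$. The Hoeffding decomposition of $f$ gives numbers $\sigma_k^2\ge0$ such that
$$0\le\operatorname{Cov}_\nu(f_S,f_{S'})=\sum_{k\ge1}\binom jk\sigma_k^2\le\frac js\sum_{k\ge1}\binom sk\sigma_k^2=\frac{jv}s.\tag{9}$$
One observation has likelihood ratio $1+a(2Y-1)f_S(X)$. So the likelihood ratios of the source sample satisfy
$$\mathrm E_0[\Lambda_S\Lambda_{S'}]\le\{1+a^2(\bar f^2+jv/s)/b\}^{n_1}\le e^{1/3}d^{j/3}.$$
For independent uniform $S$ and $S'$, we have $\mathrm E\binom jk\le\binom sk(s/d)^k$. The binomial theorem then gives
$$\mathrm E\,d^{j/3}\le(1+sd^{-2/3})^s\le e.$$
Thus $\mathrm E_0\Lambda^2\le e^{4/3}<4$, and (7) applies. ∎

### B.2 Proof of Theorem 4

**A baseline bound.** Take $b=B$, $Q=\nu$, and $f=1$ on $\{0,1\}^s$. Then $W_d=B$, and Lemma 2 gives the bound $\min\{1,B/n_1\}$.

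**Part 1.** Let $\tau=\max\{1,n_1/\ell\}$, and take
$$\pi=\tfrac12,\qquad b=\min\{\tau,B/2\},\qquad \rho^2=\min\Big\{\frac1{4s},\frac{\log(B/b)}m\Big\}.$$
Under $Q$, let the covariates be independent Bernoulli$((1+\rho)/2)$. Then $B_m=b(1+\rho^2)^m\le B$.

Let $u=s^{-1/2}$ and $f(x)=\sin\{u\sum_j(2x_j-1)\}$. Then $\bar f=0$, $v\le1$, and
$$q=\operatorname{Im}(\cos u+i\rho\sin u)^s.$$
This power has modulus at least $(1-1/(2s))^s\ge1/2$. Its argument $s\arctan(\rho\tan u)$ lies in $[\rho\sqrt s/2,\,1]$. Hence $q\ge\rho\sqrt s/8$, and Lemma 2 gives the bound $s\rho^2b/\tau$.

- If $\tau\le B/2$, then $b=\tau$ and $\log(B/\tau)\gtrsim\log(1+B/\tau)$.
- If $\tau>B/2$, then $s\rho^2\ge s/(2m)$ and $b/\tau\ge\frac12\log(1+B/\tau)$.

In both cases the bound is $\gtrsim\min\{1,(s/m)\log(1+B/\tau)\}$. The larger of this and the baseline bound is $\gtrsim R_1$.

**Part 2.** First take $\pi=1/(2m)$ and $b=B/2$, and let $Q$ be the point mass at $(0,\dots,0)$. Then $W_m=b(1-\pi)^{-m}\le B$. On $\{0,1\}^s$, let $f(x)=I(x=0)-(1-\pi)^s$. Here $\bar f=0$, $q=1-(1-\pi)^s\asymp s/m$, and $v\le q$. Lemma 2 gives the bound
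$$\frac sm\min\Big\{\frac sm,\frac{B\ell}{n_1}\Big\}.\tag{10}$$

Next we let the source covariate distribution vary. Take $\pi=1/2$, $b=B/2$, and $Q=\nu$. Under the null, $X$ has distribution (8) and $Y$ is an independent fair coin. Let $f(x)=\prod_j(2x_j-1)$ on $\{0,1\}^s$, and put $a^2=\min\{1,b\ell/n_1\}$. Give alternative $S$ the density $1+ayf_S(x)$ relative to the null.

The covariate density of this alternative is $1+af_S/2\ge1/2$ relative to the null, so $W_d\le B$. Its conditional loss and target risk are
$$h=\frac{1+af_S}{2+af_S},\qquad \psi=\frac12-\frac{a^2}{2(4-a^2)}.$$
Distinct $f_S$ are orthogonal, and $\binom ds\ge(d/s)^s\ge e^{2\ell/3}$. Therefore
$$\mathrm E_0\Lambda^2\le1+\binom ds^{-1}\Big(1+\frac{a^2}{2b}\Big)^{n_1}\le2,$$
and (7) gives the bound
$$\min\{1,B\ell/n_1\}^2.\tag{11}$$

If $B\ell/n_1\le s/m$, then (10) and the baseline bound give $R_2$. Otherwise (11) and the baseline bound do. When $n_1\ge B\ell^2$, the baseline bound dominates (11), so only examples with known covariate distributions are needed.

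**Part 3.** Take
$$x^\circ=(0,\dots,0),\qquad Q=\nu,\qquad \pi=\frac1{s(1+\ell)},\qquad b=\max\{1,V/4\}.$$
The target population is now a rare subgroup of the source population whose members can seldom be recognized from a few covariates.

If $b=1$ there is no covariate shift, and the constraints hold. Otherwise $w_T=b$ when $x_T\ne0$ and $w_T\le1$ when $x_T=0$. For every $j\ge2s$,
$$B_j\le1+b\min\{1,j\pi\}\le1+\frac{2b}{1+s\ell/j}\le1+\frac{\beta_j}2\le\beta_j.$$
With $f(x)=I(x\ne0)$ on $\{0,1\}^s$, we have $q=\bar f\asymp1/\ell$ and $v\le q$. Lemma 2 gives the bound $\min\{\ell^{-2},V/n_1\}=V/n_1$.

**Part 4.** Use the construction of Part 1 with $B=2$, so that $b=1$ and $q^2\gtrsim s/m$. Let $R$ be the worst-case error. The conditional variance under $h=1/2$ gives $\mathrm E\sum_{i\ge1}c_i^2\le4R$. Comparing the biases under $h=1/2$ and $h=(1+f_S)/2$ gives
$$\Big|q-\mathrm E\sum_{i\ge1}c_if_S(X_i)\Big|\le4\sqrt R.$$
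The same inequality holds for the average $F$ of the functions $f_S$. By (9), $PF^2\le\mathrm E|S\cap S'|/s=s/d$. The Cauchy–Schwarz inequality now gives
$$q\le4\sqrt R+2\sqrt{R\,n_1s/d},$$
so $R\gtrsim(s/m)\min\{1,d/(sn_1)\}$. ∎
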